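# A Logarithmic Detection Barrier for Change Point Detection with Conceptors

Claude

*Autonomous unpublished manuscript*

## Abstract

The conceptor change point method of Gade and Rodu reduces a time series to one similarity sequence, averaged over random reservoirs. It is consistent when the distribution of that sequence changes. We show how little a change in the data need alter that distribution. Consider any sign-invariant featurization that forgets its initial state geometrically. Gaussian white noise can change to a stationary, finitely dependent series with a mean shift of any size $o((\log T)^{-1/2})$, while the scan statistic moves by only $o_P(T^{-1/2})$. Sample means detect the same change whenever the shift is much larger than $T^{-1/2}$. Measured by the separation of the similarity distributions, the logarithmic scale is sharp over this class of featurizations.

The barrier extends to contracting Gaussian conceptor ensembles with bias. This requires a uniform version of the Hölder condition of Gade and Rodu, and an ensemble size and training length that exceed a sufficiently large power of $T$. If these grow as any positive power of $T$, the root-$T$ rate is still missed by a power. Finally, every fixed contracting ensemble in dimension at least two returns exactly its no-change similarity sequence under some stationary alternative with a different marginal distribution.

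## 1 Introduction

Learned features allow a change point procedure to run without a model for the data. The conceptor change point (CCP) method of Gade and Rodu (2023) trains random echo state networks (ESNs) on a baseline window. It records how closely later states resemble the baseline, averages this similarity over the networks, and scans the average with a Kolmogorov–Smirnov statistic. Their consistency theorem assumes that the distribution of the *similarity* changes. The hypotheses of interest, however, concern the distributions $\mathcal F_1$ and $\mathcal F_T$ of the *data* on either side of a point $\tau$:

$$H_0:\mathcal F_1=\mathcal F_T,\qquad H_A:\mathcal F_1\ne\mathcal F_T. \tag{1}$$

The contribution of this paper is a lower bound on any guarantee stated in terms of the data. The obstruction arises from the ensemble average. A reservoir with bias distinguishes an input from its negative, but the average over symmetrically drawn reservoirs loses this ability as the ensemble and the training window grow. A sign-invariant statistic with memory $M$ turns out to be blind to a suitably arranged mean shift of order $M^{-1/2}$. A network that forgets geometrically has memory of order $\log T$ at the relevant precision, which gives the scale $(\log T)^{-1/2}$.

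### 1.1 Blind Spots in Change Point Detection

Zhang, Goldstein and Ranganath (2021, Proposition 1) show that a scalar score of one observation is powerless against alternatives that move mass within its level sets. One of their examples creates correlation by flipping the sign of a coordinate. Hallberg Szabadváry (2026) exhibits mean shifts that are hidden from a conformal test martingale with a given score. These are the closest results known to the author, and they do not treat scores with recurrent memory. Here the score depends on the entire past, and the main alternative is chosen before the networks are drawn or trained.

Two other ideas are borrowed. Ng (2004) and Abbe and Boix-Adserà (2022) derive lower bounds for learning from the symmetries of an algorithm. Bradley and Pruss (2009), in constructing tuplewise independent sequences, flip a block so that its sum is positive, and use the fact that this sum is of order $\sqrt M$. That operation is the basic step in Section 2.2. The detection barrier, its sharpness, and its application to trained conceptors appear to be new.

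### 1.2 Conceptors

A reservoir $(\mathbf W^h,\mathbf W^i,\mathbf b)$ of size $N$ with conceptor $\mathbf C$ (Jaeger, 2014) evolves by

$$\mathbf h_t=\tanh(\mathbf W^h\mathbf x_{t-1}+\mathbf W^i\mathbf y_t+\mathbf b),\qquad \mathbf x_t=\mathbf C\mathbf h_t. \tag{2}$$

The trained conceptor is $\hat{\mathbf C}=\hat{\boldsymbol\Sigma}(\hat{\boldsymbol\Sigma}+\alpha^{-2}\mathbf I)^{-1}$. Here $\hat{\boldsymbol\Sigma}$ is the average of $\mathbf h_t\mathbf h_t'$ over $n$ training points, computed with $\mathbf C=\mathbf I$ after a washout started from zero. The similarity of one reservoir is the cosine of the angle between $\mathbf h_t$ and $\mathbf x_t$, set to zero if $\mathbf x_t=0$. Its average over $R$ reservoirs is $S_t$.

Let $t=1,\ldots,T$ index the points after training, and let $q(u)=\max\{\sqrt{u(1-u)},\kappa\}$ with $\kappa\in(0,1/2)$ fixed. The CCP scan can be written as

$$K_t=\frac{1}{T\,q(t/T)}\sup_s\left|\sum_{i\le t}\mathbf 1\{S_i\le s\}-\frac tT\sum_{i\le T}\mathbf 1\{S_i\le s\}\right|. \tag{3}$$

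The test statistic is $K=\max_tK_t$, and $\hat\tau$ is the maximizer. The null limit of Gade and Rodu concerns $\sqrt T K$.

## 2 Methodology

The baseline $(\mathbf y_t)_{t\in\mathbb Z}$ is i.i.d. with law $\nu$ on $\mathbb R^d$, independent of the training data. Let $G$ be a finite group of orthogonal matrices that preserve $\nu$. Let $\psi$ have mean zero and finite variance $\sigma^2$ under $\nu$, and suppose $\psi$ is not almost surely $G$-invariant. The alternative will shift the mean of $\psi$. For $\nu=\mathcal N(0,\mathbf I)$ there are two main cases:

- a change in **mean**, with $\psi(\mathbf y)=y_1$ and $G=\{\pm\mathbf I\}$;
- a change in **covariance**, with $\psi(\mathbf y)=y_1y_2$ and $G$ generated by the sign change of $y_2$.

### 2.1 Washout and Symmetry

A *featurizer* is a system whose next state and output $S_t\in[0,1]$ are functions of its previous state and the input $\mathbf y_t$. A trained ensemble is an example, with each $\mathbf x$ ranging over the ball of radius $\sqrt N$.

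For a window $w$ of $m$ inputs, let $L_m(w)$ and $U_m(w)$ be the infimum and supremum of the last output over all initial states. These are assumed measurable. Put

$$L^G_m(w)=\min_{g\in G}L_m(gw),\qquad U^G_m(w)=\max_{g\in G}U_m(gw),$$

where $g$ acts on every input in the window. Throughout, $H$ denotes a half-line $(-\infty,s]$ or $(-\infty,s)$.

**Definition 1.** With $w\sim\nu^{\otimes m}$, set

$$\delta_m=\sup_H P(L_m\in H,\ U_m\notin H),\qquad \Delta_m=\sup_H P(L^G_m\in H,\ U^G_m\notin H),\qquad V_M=\sum_{m=1}^M\sqrt{\Delta_m}.$$

The featurizer is *symmetric* if every $L_m$ and $U_m$ is $G$-invariant.

The coefficient $\delta_m$ measures incomplete washout, and $\Delta_m\ge\delta_m$ also accounts for asymmetry. They are equal for a symmetric featurizer. An ensemble without bias is symmetric for $G=\{\pm\mathbf I\}$ whatever its conceptors, because $\tanh$ is odd (see Herteux and Räth, 2020, on this symmetry of ESNs).

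### 2.2 Construction of the Alternative

Fix an integer $M\ge1$ and a probability $0<p\le1/(8M)$. Mark each integer independently with probability $p$, independently of the data. Call $a$ *active* if it is marked and no other integer within distance $2M$ is marked.

For each active $a$, consider the block $B_a=\{a+1,\ldots,a+M\}$. Let $g_a\in G$ maximize $\sum_{u\in B_a}\psi(g\mathbf y_u)$, with ties broken in a fixed order. Define

$$\mathbf y^*_t=\begin{cases}g_a\mathbf y_t&\text{if }t\in B_a\text{ for an active }a,\\ \mathbf y_t&\text{otherwise.}\end{cases} \tag{4}$$

In the mean case, this negates an active block whenever its first coordinate has a negative sum. Write $b_M=E\max_g\sum_{u=1}^M\psi(g\mathbf y_u)$.

**Lemma 1.** *The series $\mathbf y^*$ is stationary and $5M$-dependent, and*

$$\operatorname{Var}\sum_{t=1}^\ell\psi(\mathbf y^*_t)\le2|G|\sigma^2\ell\quad\text{for all }\ell.$$

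*There is $c>0$ with $b_M\ge c\sqrt M$ for all $M$. For every $0<\varepsilon\le b_M/(16M)$, some admissible $p\le2\varepsilon/b_M$ gives $E\psi(\mathbf y^*_t)=\varepsilon$.*

The series *with a change at $\tau$* equals $\mathbf y_t$ for $t\le\tau$ and $\mathbf y^*_t$ for $t>\tau$. It satisfies $H_A$ in Equation 1. Suppose $\tau/T$ stays away from $0$ and $1$. By Lemma 1 and Chebyshev's inequality, comparing the averages of $\psi$ over the two halves of the sample detects the change whenever $\sqrt T\varepsilon\to\infty$.

## 3 Theory

The featurizer is run twice from the same initial state, once on $\mathbf y$ and once on the series with a change. The resulting scans are $K_t$ and $K^*_t$.

**Definition 2.** A sequence of changes is *invisible* if $\max_t|K^*_t-K_t|=o_P(T^{-1/2})$.

Invisibility affects both testing and estimation.

- Suppose $\sqrt TK$ has a continuous null limit law, and a test uses critical values that converge in probability to one of its quantiles. The limiting power against an invisible change then equals the limiting level.
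- Suppose the null process $\sqrt TK_{\lfloor uT\rfloor}$ converges weakly, in the uniform metric, to a continuous process with an almost surely unique maximizer. By the continuous mapping theorem, $\hat\tau/T$ then has its no-change limit law wherever $\tau$ lies.

### 3.1 Behavior of the Scan Under the Alternative

The first result holds in finite samples and places no condition on the featurizer.

**Theorem 1.** *There is an absolute constant $C$ such that, for every featurizer, $T\ge3$, $\tau$, $M$ and admissible $p$, with probability at least $1-1/T$,*

$$\max_t|K^*_t-K_t|\le\frac C\kappa\left(\delta_M+pM\Delta_M+V_M\sqrt{\frac{p\log T}{T}}+\frac{M\log T}{T}\right). \tag{5}$$

**Corollary 1.** *Let the featurizer depend on $T$ and be random, independently of $\mathbf y$ and the marks. Suppose that, for fixed $A$ and $r\in(0,1)$ and all $m$,*

$$E\delta_m\le Ar^m,\qquad E\Delta_m\le Ar^m+\eta_T.$$

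*If $\varepsilon_T>0$ satisfies*

$$\varepsilon_T\sqrt{\log T}\,\bigl(1+\eta_T\sqrt T\bigr)\to0, \tag{6}$$

*then the change with $M=\lceil\log T/\log(1/r)\rceil$ and $E\psi(\mathbf y^*_t)=\varepsilon_T$ is invisible, for any locations $\tau=\tau_T$.*

For symmetric featurizers one may take $\eta_T=0$. Every shift $\varepsilon_T=o((\log T)^{-1/2})$ can then be hidden, by one alternative that works for all of them.

### 3.2 Conceptor Ensembles

A trained ensemble with bias is only approximately symmetric. Let $k=\min(R,n)$, which may depend on $T$, and keep $N$, $\alpha$ and the reservoir law fixed. Three conditions are used.

**(A1)** The training data are i.i.d. with law $\nu$. The reservoirs are i.i.d. and independent of the data, with operator norm $\|\mathbf W^h\|\le\rho$ for some $\rho\in(0,1)$. Their law is unchanged when $\mathbf W^i$ is replaced by $\mathbf W^ig$ for $g\in G$.

**(A2)** With probability tending to one over the trained ensemble, the stationary no-change similarity has a distribution function that is Hölder continuous, with a fixed order $\beta\in(0,1]$ and a fixed constant.

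**(A3)** For some $\zeta>0$, $E\|\hat{\mathbf x}_m\|^{-\zeta}$ is bounded uniformly in $m$ and the training length. Here $\hat{\mathbf x}_m$ is the filtered state of one trained reservoir after $m\ge1$ baseline inputs, started from zero.

Condition (A2) is the continuity assumption in Theorem 1 of Gade and Rodu, made uniform in $T$. Call the design *Gaussian* if $\nu=\mathcal N(0,\mathbf I)$, the bias is Gaussian, and $\mathbf W^i$ has i.i.d. nondegenerate centered Gaussian entries independent of $(\mathbf W^h,\mathbf b)$. The invariance in (A1) then holds for every $G$.

**Theorem 2.** *Assume (A1)–(A3), and let*

$$0<\gamma<\frac{\beta\zeta}{2\beta+2\max(1,\zeta)}.$$

*If $\varepsilon_T>0$ and*

$$\varepsilon_T\sqrt{\log T}\,\bigl(1+k^{-\gamma}\sqrt T\bigr)\to0,$$

*there is an invisible change of the form in Equation 4 with $E\psi(\mathbf y^*_t)=\varepsilon_T$. It does not depend on the reservoir draws or the training data. For a Gaussian design, (A3) follows from (A1).*

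Two regimes follow.

- If $k\ge T^{1/(2\gamma)}$, every shift $o((\log T)^{-1/2})$ can be hidden. This requires a training window longer than the window being scanned.
- If $k\ge T^a$ for some $a>0$, a shift $T^{-1/2+c}$ can be hidden for every $0<c<\min(a\gamma,1/2)$.

In both regimes, the range of shifts that the theorem hides widens with more reservoirs and more training. The supplement gives designs with bias and recurrence for which (A1)–(A3) hold with $\beta=1$ and every $\zeta$, so that any $\gamma<1/2$ is allowed.

### 3.3 Sharpness of the Logarithmic Scale

Consider the mean case with $\nu=\mathcal N(0,\mathbf I)$, and fix a nonincreasing sequence $\bar\delta_m\in(0,1]$. Let $\mathcal S$ be the class of symmetric featurizers with $\delta_m\le\bar\delta_m$ for all $m$. Let $\mathcal Q(\varepsilon)$ be the class of stationary laws under which $\psi(\mathbf y_t)$ has mean $\varepsilon$ and $\operatorname{Var}\sum_{t=1}^\ell\psi(\mathbf y_t)\le4\ell$ for all $\ell$.

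For a featurizer $\phi$ and an input law $Q$, define the separation

$$\theta(\phi,Q)=\limsup_{t\to\infty}\ \sup_H|Q(S_t\in H)-P(S_t\in H)|,$$

where $P$ is the baseline law. This is the quantity that the consistency theorem of Gade and Rodu requires to be positive.

**Theorem 3.** *For $0<\varepsilon\le1/23$,*

$$\tfrac14\,\bar\delta_{\lceil40/\varepsilon^2\rceil}\ \le\ \inf_{Q\in\mathcal Q(\varepsilon)}\ \sup_{\phi\in\mathcal S}\ \theta(\phi,Q)\ \le\ 2\,\bar\delta_{\lfloor1/(500\varepsilon^2)\rfloor}. \tag{7}$$

*The lower bound is attained within featurizers whose no-change output has density at most $2$.*

For $\bar\delta_m=r^m$, the middle quantity is $\exp\{-\Theta(\varepsilon^{-2})\}$. It crosses $T^{-1/2}$ when $\varepsilon$ is of order $(\log T)^{-1/2}$. Above a constant multiple of that scale, no alternative in $\mathcal Q(\varepsilon)$ keeps the separation below $T^{-1/2}$ for the whole class.

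### 3.4 Fixed Ensembles

Holding $R$ and $n$ fixed can preserve some asymmetry. It does not make the method consistent against all of $H_A$.

**Theorem 4.** *Let $d\ge2$ and let $\nu$ have a density. Fix any ensemble with $\|\mathbf W^h_r\|<1$ for all $r$ and with any conceptors, running in its stationary regime. There is a stationary process $\mathbf y^\dagger$, mixing in the ergodic-theoretic sense and coupled with $\mathbf y$, such that:*

1. *the law of $\mathbf y^\dagger_t$ is at total variation distance at least $1/3$ from $\nu$;*
2. *switching from $\mathbf y$ to $\mathbf y^\dagger$ at any point of a stationary renewal process, whose gaps are at most $3RN+1$, leaves every $S_t$ unchanged almost surely.*

No procedure based on the sequence $(S_t)$ alone has power beyond its level against this change. The result carries the level set idea of Zhang et al. (2021) over to the whole output path of a recurrent system. Unlike Equation 4, this alternative is fitted to the given ensemble, and it need not move the mean.

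## 4 Discussion

The separation hypothesis in the consistency theorem for CCP cannot be replaced by Equation 1. Under the conditions of Theorem 2, with $k$ growing as a power of $T$, it also cannot be replaced by the root-$T$ condition on a mean shift that suffices for sample means. The mechanism suggests monitoring a few non-invariant summaries of the data alongside the similarity.

Gade and Rodu report mean adjusted Rand indices of $0.034$ to $0.087$ for CCP on a covariance change in white noise, against $0.916$ for a kernel method. That finding agrees with the symmetry described here but is not implied by the theorems, whose alternatives are dependent and non-Gaussian.

Several restrictions remain.

- Condition (A2) is assumed, not proved, for Gaussian designs.
- Contraction is imposed through the operator norm, which is stronger than the spectral radius scaling used by Gade and Rodu.
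- Data-driven tuning and the moving block bootstrap are not analyzed. The statement about power applies to critical values that converge to the null quantile.
- Theorem 3 is sharp over symmetric featurizers. Conceptor ensembles may be blind to still larger shifts.

## References

Abbe, E. and Boix-Adserà, E. (2022). On the non-universality of deep learning: quantifying the cost of symmetry. *NeurIPS*.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Bradley, R. C. and Pruss, A. R. (2009). A strictly stationary, N-tuplewise independent counterexample to the central limit theorem. *Stochastic Processes and their Applications* 119.

Gade, N. D. and Rodu, J. (2023). Change point detection with conceptors. arXiv:2308.06213.

Hallberg Szabadváry, J. (2026). Conformal blindness: a note on A-cryptic change-points. arXiv:2601.01147.

Herteux, J. and Räth, C. (2020). Breaking symmetries of the reservoir equations in echo state networks. *Chaos* 30.

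Jaeger, H. (2014). Controlling recurrent neural networks by conceptors. arXiv:1403.3369.

Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

Nazarov, F. L. (1994). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *St. Petersburg Mathematical Journal* 5.

Ng, A. Y. (2004). Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*.

Zhang, L. H., Goldstein, M. and Ranganath, R. (2021). Understanding failures in out-of-distribution detection with deep generative models. *ICML*.

---

# SUPPLEMENTARY MATERIAL

## Proofs

The proof of Theorem 1 has two main steps. We first show that the flips hardly change the distribution of the output (Lemma 2). We then show that an individual output is affected mainly near the ends of a block (Lemma 3). The published results that we use are restated at the end. Constants $c$ and $C$ may change from line to line, and they are absolute in Lemmas 2 and 3 and in the proof of Theorem 1.

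**Proof of Lemma 1.** The value $\mathbf y^*_t$ is a fixed function of the inputs and marks with indices in $[t-3M,t+2M)$. This gives stationarity and $5M$-dependence.

A time is active with probability $p(1-p)^{4M}\ge p/2$. Summing over the possible positions of $t$ in a block gives

$$E\psi(\mathbf y^*_t)=p(1-p)^{4M}b_M.$$

The claim about $\varepsilon$ follows by continuity in $p$.

Choose $g$ such that $\psi\circ g\ne\psi$ with positive probability. Then

$$b_M\ge\tfrac12E\Bigl|\sum_{u=1}^M\{\psi(g\mathbf y_u)-\psi(\mathbf y_u)\}\Bigr|.$$

The right side is positive for every $M$, and it is at least $c\sqrt M$ by the central limit theorem.

For the variance, let $I_a=B_a\cap[1,\ell]$. Bounding by a sum over $g\in G$ gives

$$E\Bigl(\sum_{t\in I_a}\psi(g_a\mathbf y_t)\Bigr)^2\le|G|\sigma^2|I_a|.$$

Given the marks, the blocks and the remaining terms are independent, so the conditional variance is at most $|G|\sigma^2\ell$.

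The conditional mean is $\sum_a\mu_a\mathbf 1\{a\text{ active}\}$, where $\sum_a\mu_a^2\le|G|\sigma^2\ell M$. The indicators have variances at most $p$. Their covariances are at most $p^2$ in absolute value and vanish beyond distance $4M$. The conditional mean therefore has variance at most

$$(p+8Mp^2)|G|\sigma^2\ell M\le|G|\sigma^2\ell/4.$$

Adding the two bounds proves the claim. ∎

Write $L_t,U_t$ for $L_M,U_M$ evaluated on $(\mathbf y_{t-M+1},\ldots,\mathbf y_t)$, and $L^*_t,U^*_t$ for the same quantities on $\mathbf y^*$. Active times are more than $2M$ apart, so a window of length $M$ meets at most one active block.

**Lemma 2.** *For each $H$, the probabilities that $L_t$, $U_t$, $L^*_t$ and $U^*_t$ belong to $H$ lie in one interval of length at most $\delta_M+2pM\Delta_M$.*

**Proof.** Condition on the marks. If the window meets no active block, its inputs are unchanged. The four probabilities then lie in $[P(U_M\in H),P(L_M\in H)]$, which has length at most $\delta_M$.

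Suppose the window meets the active block $B_a$. Split its inputs into the part $w_1$ inside the block and the part $w_2$ outside. For any $G$-invariant function $f$ of the window,

$$f(g_aw_1,w_2)=f(w_1,g_a^{-1}w_2).$$

Given the inputs in $B_a$, the element $g_a$ is fixed and $g_a^{-1}w_2$ has the same law as $w_2$. Thus $f$ has the same law on the flipped and unflipped windows.

Apply this to $L^G_M$ and $U^G_M$. The four probabilities lie in $[P(U^G_M\in H),P(L^G_M\in H)]$, which has length at most $\Delta_M$. This second case has probability at most $2pM$, and averaging over the marks gives the result. ∎

Define

$$D^+_t(H)=\mathbf 1\{L^*_t\in H\}-\mathbf 1\{U_t\in H\},\qquad D^-_t(H)=\mathbf 1\{U^*_t\in H\}-\mathbf 1\{L_t\in H\}.$$

**Lemma 3.** *For any set $I$ of at most $6M$ consecutive times,*

$$E\Bigl(\sum_{t\in I}D^\pm_t(H)\Bigr)^2\le C(M^2\delta_M+pMV_M^2).$$

**Proof.** The interval $[L_M,U_M]$ of a window is contained in the interval $[L_m,U_m]$ of its last $m$ inputs, because the state reached before those inputs is an admissible initial state. Condition on the marks and distinguish three cases.

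- If the window meets no active block, then $E(D^\pm_t)^2\le\delta_M$.
- If $t=a+m$ with $a$ active and $1\le m\le M$, the last $m$ inputs of the two series differ by $g_a$. All four envelopes lie in the interval $[L^G_m,U^G_m]$ of the last $m$ inputs of $\mathbf y$. Hence $E(D^\pm_t)^2\le\Delta_m$.
- If $t=a+M+m$ with $a$ active and $1\le m<M$, the last $m$ inputs agree. Hence $E(D^\pm_t)^2\le\delta_m\le\Delta_m$.

Let $N_I$ count the active blocks met by the windows ending in $I$. By Minkowski's inequality, the conditional $L^2$ norm of the sum is at most $6M\sqrt{\delta_M}+2V_MN_I$. Since $N_I\le4$ and $P(N_I\ge1)\le8pM$, squaring and averaging proves the lemma. ∎

**Proof of Theorem 1.** We may assume $M\le T$, since the bound is otherwise trivial. Let $S^*_t$ be the output on the series with a change, and set $D_t(H)=\mathbf 1\{S^*_t\in H\}-\mathbf 1\{S_t\in H\}$. By Equation 3,

$$\max_t|K^*_t-K_t|\le\frac2{\kappa T}\max_\ell\sup_H\Bigl|\sum_{t\le\ell}D_t(H)\Bigr|. \tag{8}$$

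The terms with $t\le\tau$ vanish, and those with $\tau<t<\tau+M$ contribute at most $M$. For $t\ge\tau+M$ we have $D^-_t\le D_t\le D^+_t$.

We next reduce to finitely many half-lines. Let $\mu$ be the sum of the laws of $L_t$ and $U_t$. Take the open and closed half-lines ending at the quantiles of $\mu$ of levels $1/T,2/T,\ldots,2$, together with $\emptyset$ and $\mathbb R$. This is a chain of $O(T)$ sets $H_j$. Any half-line outside the chain satisfies $H_j\subset H\subset H_{j+1}$ for some $j$ with $\mu(H_{j+1}\setminus H_j)\le1/T$. For such an $H$,

$$D^-_t(H_j)-\mathbf 1\{L_t\in H_{j+1}\setminus H_j\}\le D_t(H)\le D^+_t(H_{j+1})+\mathbf 1\{U_t\in H_{j+1}\setminus H_j\}. \tag{9}$$

The bounding variables in Equation 9 depend only on inputs and marks with indices in $(t-4M,t+2M]$. Cut the times from $\tau+M$ onward into segments of length $6M$. The odd segments are independent, as are the even ones. Each segment sum, including an incomplete last one, is at most $6M$ in absolute value.

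For $D^\pm_t(H_j)$, Lemma 2 bounds each mean in absolute value by $\delta_M+2pM\Delta_M$. Lemma 3 bounds the total variance of the segment sums by $CT(M\delta_M+pV_M^2)$. For the remaining indicators in Equation 9, the total mean is at most $1$ and the total variance of the segment sums is at most $6M$.

Apply Bernstein's inequality to the odd and even segments separately, with a union bound over the $O(T^2)$ choices of $j$ and $\ell$. With probability at least $1-1/T$,

$$\max_\ell\sup_H\Bigl|\sum_{t\le\ell}D_t(H)\Bigr|\le C\Bigl(T\delta_M+TpM\Delta_M+\sqrt{T(M\delta_M+pV_M^2)\log T}+M\log T\Bigr).$$

Since $\sqrt{TM\delta_M\log T}\le T\delta_M+M\log T$, Equation 8 gives Equation 5. ∎

**Proof of Corollary 1.** We have $\varepsilon_T\sqrt M\to0$. For large $T$, Lemma 1 therefore supplies an admissible $p\le C\varepsilon_T/\sqrt M$. Also $r^M\le1/T$, and Jensen's inequality gives $EV_M\le C(1+M\sqrt{\eta_T})$.

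Apply Theorem 1 conditionally on the featurizer. The expectation of $\sqrt T$ times the right side of Equation 5 is at most a constant multiple of

$$T^{-1/2}+\varepsilon_T\sqrt M\,\eta_T\sqrt T+\bigl\{\varepsilon_T\sqrt M\,(1+M^2\eta_T)\bigr\}^{1/2}+\frac{M\log T}{\sqrt T}.$$

Every term tends to zero by Equation 6 and $M^2=o(\sqrt T)$. Markov's inequality completes the proof. ∎

For Theorem 2, we compare the trained ensemble with its population average, which is exactly symmetric. The cosine is unstable near $\mathbf x=0$, and the next lemma controls this for Gaussian designs.

**Lemma 4.** *For a Gaussian design, (A1) implies (A3).*

**Proof.** Let $\mathbf h=\tanh(\mathbf W^h\mathbf x+\mathbf W^i\mathbf y+\mathbf b)$ with $\|\mathbf x\|\le\sqrt N$, and let $\mathbf v$ be a unit vector. Suppose $\mathbf y\sim\mathcal N(0,\mathbf I)$ is independent of the reservoir, $\mathbf x$ and $\mathbf v$ jointly. We first show that

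$$P(|\mathbf v'\mathbf h|\le u)\le Cu^c\qquad(u>0). \tag{10}$$

Condition on everything except the first coordinate $\xi$ of $\mathbf y$. Then $h_i=\tanh(a_i\xi+z_i)$, where $\mathbf a$ is the first column of $\mathbf W^i$. With $J=2^N$,

$$F(\xi):=\mathbf v'\mathbf h\prod_{i=1}^N2\cosh(a_i\xi+z_i)=\sum_{\mathbf e\in\{\pm1\}^N}(\mathbf v'\mathbf e)\,e^{\mathbf e'\mathbf z}\,e^{(\mathbf e'\mathbf a)\xi}.$$

Fix $B\ge1$. Outside an event of probability $Ce^{-cB^2}$, all entries of $\mathbf W^i$, $\mathbf b$ and $\mathbf y$ are at most $B$ in absolute value, and the $J$ exponents $\mathbf e'\mathbf a$ are at least $e^{-B^2}$ apart. In that case $\|\mathbf z\|_1\le CB^2$, and the product of hyperbolic cosines is at most $e^{CB^2}$ for $|\xi|\le B$.

Let $\mathbf e_0$ be the sign vector of $\mathbf v$. Its coefficient in $F$ is at least $e^{-CB^2}$. Let $X$ denote translation of $\xi$ by $1/J$. The operator

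$$\prod_{\mathbf e\ne\mathbf e_0}\bigl(X-e^{\mathbf e'\mathbf a/J}\bigr)$$

removes every other term of $F$. It multiplies the remaining term by a factor of absolute value at least $e^{-CB^2}$, and its coefficients have absolute sum at most $e^{CB}$. Evaluating at $\xi=0$ gives $\sup_{[0,1]}|F|\ge e^{-CB^2}$.

On the set $\mathcal E=\{\xi\in[-B,B]:|\mathbf v'\mathbf h|\le u\}$ we have $|F|\le ue^{CB^2}$. The Turán–Nazarov inequality yields $|\mathcal E|^{J-1}\le ue^{C_1B^2}$. The density of $\xi$ is at most one, so taking $B^2=\log(1/u)/(2C_1)$ for small $u$ proves Equation 10.

By Equation 10, each training state satisfies $P(\|\mathbf h_t\|\le u)\le Cu^c$. If $\operatorname{tr}\hat{\boldsymbol\Sigma}\le u^2/2$, at least half of the training states have norm at most $u$. By Markov's inequality, this has probability at most $2Cu^c$. Moreover,

$$\|\hat{\mathbf C}\|\ge\frac{\operatorname{tr}\hat{\boldsymbol\Sigma}}{N(N+\alpha^{-2})},\qquad\|\hat{\mathbf C}\mathbf h\|\ge\|\hat{\mathbf C}\|\,|\mathbf v'\mathbf h|,$$

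where $\mathbf v$ is a leading eigenvector of $\hat{\mathbf C}$. A second use of Equation 10 gives $P(\|\hat{\mathbf x}_m\|\le c'u^3)\le Cu^c$, uniformly in $m$ and $n$. A small inverse moment is therefore bounded. ∎

**Proof of Theorem 2.** The last assertion is Lemma 4. For the rest, we verify the conditions of Corollary 1.

*Population conceptors.* For each reservoir, let $\boldsymbol\Sigma$ be the stationary second moment of the unfiltered state under $\nu$, and put $\mathbf C^\circ=\boldsymbol\Sigma(\boldsymbol\Sigma+\alpha^{-2}\mathbf I)^{-1}$. The resolvent identity gives

$$\Gamma:=\|\hat{\mathbf C}-\mathbf C^\circ\|\le\alpha^2\|\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma\|.$$

Changing one input moves the state $j$ steps later by at most $2\sqrt N\rho^j$. Each entry of $\hat{\boldsymbol\Sigma}$ thus has bias $O(1/n)$, and its bounded differences have squared sum $O(1/n)$, uniformly over reservoirs. McDiarmid's inequality gives

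$$E\Gamma^j\le C_jn^{-j/2}\qquad\text{for every }j>0. \tag{11}$$

*Symmetry of the average.* Let $s^\circ(w)$ be the similarity after a window $w$ of length $m$, using $\mathbf C^\circ$ and initial state zero. Let $\bar s(w)$ be its expectation over the reservoir. Replacing $w$ by $gw$ has the same effect as replacing $\mathbf W^i$ by $\mathbf W^ig$. The latter replacement leaves $\mathbf C^\circ$ unchanged, because $g$ preserves $\nu$. By (A1), $\bar s(gw)=\bar s(w)$.

*Stability.* Conceptors have norm at most one, so Equation 2 contracts by the factor $\rho$. Take as reference the trained run started from zero, with final states $\hat{\mathbf h}_m$ and $\hat{\mathbf x}_m$. Changing its initial state moves each of these by at most $\sqrt N\rho^m$. Replacing $\hat{\mathbf C}$ by $\mathbf C^\circ$ moves each by at most $\sqrt N\,\Gamma/(1-\rho)$.

For nonzero vectors,

$$\Bigl\|\frac{\mathbf u}{\|\mathbf u\|}-\frac{\mathbf v}{\|\mathbf v\|}\Bigr\|\le\frac{2\|\mathbf u-\mathbf v\|}{\|\mathbf u\|}.$$

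Also $\|\hat{\mathbf x}_m\|\le\|\hat{\mathbf h}_m\|$. Moving both states by at most $\lambda$ therefore changes the similarity by at most $4\lambda/\|\hat{\mathbf x}_m\|$. This bound remains true when the perturbed filtered state is zero.

Let $Z(w)$ be the supremum, over initial states, of the distance between the ensemble output and $\bar s(w)$. Then

$$Z(w)\le\Bigl|\frac1R\sum_rs^\circ_r(w)-\bar s(w)\Bigr|+\frac1R\sum_r\min\Bigl\{1,\frac{C(\rho^m+\Gamma_r)}{\|\hat{\mathbf x}_{r,m}\|}\Bigr\}. \tag{12}$$

Choose $\zeta'\in(0,\zeta)$ so that, with $j=\max(1,\zeta')$, we have $2\gamma=\beta\zeta'/(\beta+j)$. Put $\lambda_m=\rho^m+k^{-1/2}$, and let $w\sim\nu^{\otimes m}$.

The first term of Equation 12 has $j$th moment $O(R^{-j/2})$, by McDiarmid's inequality given $w$. For the second term, use $\min(1,x)^j\le x^{\zeta'}$. Hölder's inequality, (A3) and Equation 11 then bound the $j$th moment of each summand by $C\lambda_m^{\zeta'}$. Minkowski's inequality gives

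$$EZ^j\le C\lambda_m^{\zeta'}.$$

*The coefficients.* The invariance of $\bar s$ implies $U^G_m-L^G_m\le2\max_gZ(gw)$, and each $gw$ has the same law as $w$. The stationary similarity with last inputs $w$ lies in $[L^G_m,U^G_m]$. If this interval has length at most $u$ and contains the endpoint of $H$, then the similarity is within $u$ of that endpoint.

Condition on the event in (A2), whose probability is eventually at least $1/2$. For every $u>0$,

$$E\Delta_m\le Cu^\beta+C\lambda_m^{\zeta'}u^{-j}.$$

Taking $u=\lambda_m^{\zeta'/(\beta+j)}$ gives

$$E\Delta_m\le C\lambda_m^{2\gamma}\le C(\rho^{2\gamma m}+k^{-\gamma}).$$

Repeat the argument with $\bar s$ replaced by the trained output started from zero, and without the group. The first term of Equation 12 and the $\Gamma_r$ then disappear, which gives $E\delta_m\le C\rho^{2\gamma m}$. Corollary 1 applies with $r=\rho^{2\gamma}$ and $\eta_T=Ck^{-\gamma}$. ∎

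**Designs satisfying (A1)–(A3).** Let $d=1$, $N=2$ and $G=\{\pm1\}$, with $\nu$ uniform on $[-2,-1]\cup[1,2]$. Begin with $\mathbf W^h=0$, $\mathbf W^i=(\pm0.1,0)'$ and $\mathbf b=(0,1)'$. Then $\mathbf C^\circ=\operatorname{diag}(c_1,c_2)$ with $0<c_1<c_2$.

With $z=|h_1|/h_2\in(0,1)$, the angle between $\mathbf h$ and $\mathbf C^\circ\mathbf h$ is

$$\arctan z-\arctan(c_1z/c_2).$$

It is positive and has positive derivative in $z$. On the support of $\nu$, the derivative of the similarity in $|y_t|$ is therefore at most $-c<0$. By compactness, this persists for all previous states and for all nearby weights and conceptors.

Take any reservoir law that satisfies (A1) and is supported sufficiently near these weights. Any two states of a reservoir then have inner product bounded below by a positive constant. Since $\hat{\mathbf C}\succeq\hat{\boldsymbol\Sigma}/(N+\alpha^{-2})$, the norm $\|\hat{\mathbf C}\mathbf h\|$ is bounded below for every training sample. This gives (A3) for all $\zeta$, and it bounds the derivative of every similarity.

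By Equation 11, the fraction of conceptors far from their population values tends to zero in probability as $n\to\infty$. With probability tending to one, the ensemble average thus has derivative at most $-c/2$ in $|y_t|$. Its conditional density given the past is then bounded, so (A2) holds with $\beta=1$ whenever $n\to\infty$.

**Proof of Theorem 3.** For the upper bound, take $M=\lfloor1/(500\varepsilon^2)\rfloor\ge1$. Here $b_M=\sqrt{2M/\pi}$, so $\varepsilon\le b_M/(16M)$. Lemma 1 supplies a series $\mathbf y^*$ whose law is in $\mathcal Q(\varepsilon)$. For $t\ge M$ the outputs lie between their envelopes. Lemma 2 then gives $\theta\le(1+2pM)\delta_M\le2\bar\delta_M$ for every featurizer in $\mathcal S$.

For the lower bound, fix $Q\in\mathcal Q(\varepsilon)$ and let $m=\lceil40/\varepsilon^2\rceil$. Consider the sign-invariant event

$$\mathcal A_t=\Bigl\{\Bigl|\frac1m\sum_{u=t-m+1}^t\psi(\mathbf y_u)\Bigr|>\frac\varepsilon2\Bigr\}.$$

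Chebyshev's inequality gives $P(\mathcal A_t)\le0.1$ and $Q(\mathcal A_t)\ge0.6$.

Partition $\mathbb R^d$ into $J=\lceil1/\bar\delta_m\rceil$ spherical shells of equal Gaussian measure. For at least one shell $\mathcal E$,

$$Q(\mathcal A_t,\ \mathbf y_t\in\mathcal E)-P(\mathcal A_t,\ \mathbf y_t\in\mathcal E)\ge\frac1{2J}\ge\frac{\bar\delta_m}4.$$

Let $\Phi$ be the baseline distribution function of $\|\mathbf y_t\|$. Use the previous $m-1$ inputs as the state, and set

$$S_t=\tfrac12\Phi(\|\mathbf y_t\|)+\tfrac12\mathbf 1\{\mathcal A_t,\ \mathbf y_t\in\mathcal E\}.$$

This featurizer is symmetric, and its baseline output has density at most $2$. For $j<m$ its envelopes differ only when $\mathbf y_t\in\mathcal E$, so $\delta_j\le1/J\le\bar\delta_j$. For $j\ge m$ we have $\delta_j=0$. It therefore belongs to $\mathcal S$, and $H=(-\infty,1/2)$ gives $\theta\ge\bar\delta_m/4$. ∎

**Proof of Theorem 4.** Let $D=RN$ and $\ell\in\{3D,3D+1\}$. For an ensemble state $x$, define $\Psi_x:\mathbb R^{\ell d}\to\mathbb R^{\ell+D}$ by sending a block of $\ell$ inputs to its $\ell$ outputs and its final state.

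Each filtered state is real analytic in the block. It is therefore either identically zero or nonzero outside a closed null set. Thus $\Psi_x$ is analytic on an open set of full measure. On each component of that set, its rank is locally constant outside a null set.

By the constant rank theorem, the fiber of $\Psi_x$ through almost every block is locally a graph over at least $\ell d-\ell-D$ of the input coordinates. These coordinates involve at least

$$\frac{\ell d-\ell-D}{d}\ge\frac\ell2-\frac D2\ge\frac\ell3$$

different times. Moving them to nearby rational values produces a block in the same fiber, in which at least $\ell/3$ inputs have a rational coordinate. The relation between $x$, the old block and such a new block is Borel. The Jankov–von Neumann theorem lets us choose the new block measurably.

Partition $\mathbb Z$ by a stationary renewal process, independent of $\mathbf y$, whose gaps are $3D$ or $3D+1$ with equal probability. Replace each block of $\mathbf y$ as above, taking $x$ to be the stationary no-change state at its start. This state is independent of the inputs in the block, and those inputs have a density. The replacement therefore exists almost surely. Call the result $\mathbf y^\dagger$.

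The process $\mathbf y^\dagger$ is a factor of the product of an i.i.d. sequence and an aperiodic renewal process with bounded gaps. Hence it is stationary and mixing. By the ergodic theorem, $\mathbf y^\dagger_t$ has a rational coordinate with probability at least $1/3$, whereas this event is $\nu$-null. This proves (1).

Each replaced block preserves its outputs and its final state. Induction over the blocks proves (2). ∎

### Results used above

**Bernstein's inequality** (Boucheron et al., 2013, Chapter 2). Let $X_i$ be independent and centered, with $|X_i|\le B$ and total variance at most $v$. For $x>0$,

$$P\Bigl(\Bigl|\sum_iX_i\Bigr|>\sqrt{2vx}+Bx\Bigr)\le2e^{-x}.$$

**McDiarmid's inequality** (Boucheron et al., 2013, Theorem 6.2). Let $f$ be a function of independent variables that changes by at most $c_i$ when the $i$th variable changes. For $x>0$,

$$P(|f-Ef|>x)\le2\exp\Bigl(-2x^2\Big/\sum_ic_i^2\Bigr).$$

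**Turán–Nazarov inequality** (Nazarov, 1994). There is an absolute constant $A$ with the following property. If $F(\xi)=\sum_{j=1}^Jc_je^{\lambda_j\xi}$, $I$ is a bounded interval, and $\mathcal E\subset I$ has positive measure, then

$$\sup_I|F|\le e^{|I|\max_j|\operatorname{Re}\lambda_j|}\left(\frac{A|I|}{|\mathcal E|}\right)^{J-1}\sup_{\mathcal E}|F|.$$

**Jankov–von Neumann theorem** (Kechris, 1995, Theorem 18.1). A Borel subset of a product of Polish spaces contains the graph of a universally measurable function defined on its first projection.
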